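# HOW MANY LABELS IS A NETWORK WORTH? LIMITS OF NETWORK-SUPERVISED NONLINEAR DIMENSION REDUCTION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how well a network can replace two-class labels in nonlinear dimension reduction. The $p$ covariates follow a Gaussian single-index model whose link has first nonzero Hermite order $k\ge2$. The network depends on them only through the labels and is otherwise arbitrary. For estimators of bounded degree in the covariates, with unrestricted use of the network, we prove matching lower and upper bounds. Up to arbitrarily small powers of $p$, the direction can be recovered exactly when a bounded-degree statistic built from the network certifies a random fraction $p^{-k/2}$ of the labels as genuine. We evaluate this criterion for the symmetric block-model of edge density $1/2$ at every signal strength. At the Kesten–Stigum point, $n$ nodes are worth $n^{2/3}$ labels, and the sample size threshold is $p^{3k/4}$. The kernel method Net-NDR needs order $p^k$ nodes.

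*Key words and phrases:* Critical window, Low-degree lower bound, Nonlinear dimension reduction, Stochastic block-model.

## 1. Introduction

When community labels are missing, a network can supervise the dimension reduction of nodal covariates. Zhao et al. (2022) developed this idea for linear projections. Wang, Zheng and Zhao (in press), hereafter WZZ, proposed the kernel method Net-NDR and proved its consistency without a parametric network model. Under a degree-corrected block-model, they also showed that its population directions are those of kernel discriminant analysis, which uses the labels.

These results leave two questions open. First, a population identity does not say how many nodes are needed to replace a given number of labels. Second, consistency of one method does not say how much better another could be. Both questions matter when the covariate dimension $p$ is large, because the answers determine the power of $p$ in the sample size.

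We answer them for a Gaussian single-index model with a nonlinear link, and for estimators that are polynomial in the covariates. Our first contribution is a characterization that, like Net-NDR, needs no model for the effect of labels on edges. It reduces the estimation problem to a question about the labels and the network alone. Our second contribution answers that question for the symmetric block-model of density $1/2$, including its critical window. Finally, we determine the sample size exponent of Net-NDR in that model, and hence the room for improving it.

Our lower bounds concern polynomial estimators and kernel expansions. For general polynomial-time algorithms they provide evidence of hardness, but no proof.

### 1.1 Related works

**Single-index models with observed labels.** Damian et al. (2024) identified $p^{k/2}$ as the sample size threshold for low-degree and statistical query methods. Damian et al. (2025) treated multiple indices using a U-statistic of unfolded Hermite tensors, on which our estimator builds. Observed labels are a special case of our setting. Our risk is a scale-free version of the low-degree risk of Schramm and Wein (2022).

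**Block-models with covariates.** Sharp thresholds are known when the communities have different Gaussian means (Lu and Sen, 2020; Gong et al., 2026). The closest model to ours is that of Duranthon and Zdeborová (2023), where the label is the sign of a linear index, so that $k=1$. Their cavity calculation predicts a transition with $n$ proportional to $p$. These works do not treat $k\ge2$ or arbitrary networks.

**Tools.** We use information percolation (Abbe and Boix, 2018; Polyanskiy and Wu, 2018) and the isotropic local law (Bloemendal et al., 2014). The window of width $n^{-1/3}$ is classical for random graphs and spiked matrices (Alon and Spencer, 2016; Knowles and Yin, 2013). Bounding the derivatives of a randomly perturbed polynomial by its value is an idea from the study of polynomial threshold functions (Kane, 2011). Our kernel lower bound is a standard dimension argument; see Kamath et al. (2020).

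### 1.2 Organization and notations

Section 2 introduces the model and the estimator. Section 3 states the main results, and Section 4 compares them with Net-NDR. All proofs are in the Supplementary Materials below.

**Notations.** Let $\gamma=N(0,I_p)$, and let $h_j$ be the orthonormal Hermite polynomials. The symmetric tensor $\mathbf h_k(x)$ is defined by $\langle\mathbf h_k(x),a^{\otimes k}\rangle=h_k(a^\top x)$ for unit vectors $a$. For $S\subseteq\{1,\dots,n\}$ and $c\in\mathbb R^n$, put $c_S=\prod_{i\in S}c_i$. For a multilinear polynomial $\theta(c)=\sum_S\theta_Sc_S$, let $\theta^{(m)}$ be its homogeneous part of degree $m$, and let $\partial_S\theta$ be its mixed derivative in the coordinates $S$. The constant $K$ may change between occurrences and never depends on $n$ or $p$.

## 2. Methodology

### 2.1 Data and assumptions

We observe a binary adjacency matrix $W=(w_{ij})$ and covariates $X=(X_1,\dots,X_n)$ with $X_i\in\mathbb R^p$. The labels $C\in\{-1,1\}^n$ and the direction $v$ are unobserved.

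**Assumption 1.** *The pair $(C,W)$ has an arbitrary law, and $v$ is independent of it and uniform on the unit sphere. Given $(C,W,v)$, the $X_i$ are independent, with densities $1+C_ig(v^\top x)$ relative to $\gamma$. The link $g:\mathbb R\to[-1,1]$ is fixed, and $g=\sum_{j\ge k}g_jh_j$ with $g_k\ne0$ and $k\ge2$.*

If the labels are independent and uniform, then $X_i\sim\gamma$ and $E(C_i\mid X_i,v)=g(v^\top X_i)$. For example, let $g(t)=\mathrm{sign}(|t|-t_0)$, where $t_0$ is the median of $|N(0,1)|$. This link has $k=2$ and is a one-index analogue of the concentric rings in WZZ. Assumption 1 differs from their common-covariance mixture model (2.8).

### 2.2 Polynomial estimators

Let $\mathcal P_D$ consist of the $p\times p$ matrices $F(W,X)$ whose entries, for each $W$, are polynomials of total degree at most $D$ in $X$. The dependence on $W$ is unrestricted. With $0/0=0$, define

$$
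\rho(F)=\frac{\{E(v^\top Fv\mid C,W)\}^2}{E(\|F\|_{\rm F}^2\mid C,W)},\qquad R_D=\sup_{F\in\mathcal P_D}E\rho(F).
$$

Then $1-\rho(F)=\min_tE(\|tF-vv^\top\|_{\rm F}^2\mid C,W)$. If $E\rho(F)\to1$, the leading left singular vector of $F$ is consistent for $\pm v$. If $R_D\to0$, no member of $\mathcal P_D$ improves asymptotically on the zero matrix in mean squared error, even when rescaled by an oracle that knows the labels.

### 2.3 Certificates

**Definition 1 (Certificate).** Let $\theta$ be a multilinear polynomial without constant term, with coefficients depending on $W$. It *certifies $C$ at level $A$* if

$$
|\theta(C)|>\|\theta\|_A,\qquad\text{where }\ \|\theta\|_A^2=\sum_SA^{|S|}\theta_S^2 .
$$

Let $Q_D(A)$ be the supremum of the probability of this event over such $\theta$ of degree at most $D$.

To interpret this for $A\ge1$, reveal each label independently with probability $1/A$. Put $c_i=AC_i$ for revealed labels and $c_i=0$ otherwise. Then $\theta(c)$ has conditional mean $\theta(C)$. If the revealed labels are replaced by coin flips, it has mean zero and standard deviation $\|\theta\|_A$. Certification thus means that genuine labels shift the statistic by more than one null standard deviation.

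The level is measured in numbers of labels. If $W$ discloses $N$ labels, then $\theta(c)=\sum C_ic_i$, summed over these nodes, certifies at every level below $N$.

### 2.4 From a certificate to a direction

**Algorithm 1**

*Input:* the covariates, $k$, $g_k$, a number $\delta>0$, and a multilinear polynomial $\theta$ of degree at most $D$ without constant term. Put $A=p^{k/2+\delta}$ and $L=\lfloor1/\delta\rfloor+1$.

*Step 1.* With independent standard normal variables $\xi_{m,S}$, form
$$\psi=\sum_{m=1}^D\sum_{|S|<m}A^{|S|/2}\xi_{m,S}\,\partial_S\theta^{(m)}.$$

*Step 2.* Assign the nodes independently and uniformly to blocks $B_1,\dots,B_{2L}$. For a block $B$, let $\psi_B(c)$ be $\psi$ evaluated at the vector with entries $2Lc_i\mathbb I(i\in B)$.

*Step 3.* With $T_i=\mathbf h_k(X_i)/g_k$, form
$$
\mathbf T_{B,m}=\frac1{m!}\sum_{i_1,\dots,i_m\ \rm distinct}(\psi_B)_{\{i_1,\dots,i_m\}}\,T_{i_1}\otimes\cdots\otimes T_{i_m}.
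$$
Regard it as a $p\times p^{km-1}$ matrix, with the first tensor index as the row.

*Output:* $F=\Psi_1\cdots\Psi_L$, where $\Psi_\ell=\sum_{m=1}^D\mathbf T_{B_{2\ell-1},m}\mathbf T_{B_{2\ell},m}^\top$.

Given the randomization, $F\in\mathcal P_{2kDL}$. For fixed $k,D,\delta$, the algorithm runs in time polynomial in $n$ and $p$.

## 3. Asymptotic analyses

### 3.1 Arbitrary networks

With $Z\sim N(0,1)$, let $r_D$ be the minimum of $E[\{1\pm g(Z)\}f(Z)^2]/Ef(Z)^2$ over both signs and all nonzero polynomials $f$ of degree at most $D$. Compactness gives $0<r_D\le1$. Also, $r_D\ge1-\|g\|_\infty$.

**Theorem 1 (Lower bound).** *Under Assumption 1, for all $n,p,D\ge1$ and $A>0$,*
$$
R_D\le Q_D(A)+4\varepsilon,\qquad \varepsilon^4=\beta+\Big(1+\frac{A\beta^{k/2}}{r_D}\Big)^D-1,\quad\beta=\frac{D+2}p .
$$
*In particular, for fixed $D$ and $\delta\in(0,1]$, we have $R_D\le Q_D(p^{k/2-\delta})+o(1)$ as $p\to\infty$. If $\|g\|_\infty<1$, this holds for all $D\le p^{\delta/(k+1)}$.*

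**Theorem 2 (Upper bound).** *Under Assumption 1, fix $D$ and $\delta>0$. There is a sequence $\varepsilon_p\to0$, depending only on $(g,D,\delta)$, with the following property. At every value of $(C,W)$ for which $\theta$ certifies $C$ at level $p^{k/2+\delta}$, Algorithm 1 gives $\rho(F)\ge1-\varepsilon_p$ with probability at least $1-\varepsilon_p$ over its randomization. Consequently,*
$$R_{2kDL}\ge Q_D(p^{k/2+\delta})-2\varepsilon_p .$$

Both theorems are uniform in $n$ and in the law of $(C,W)$. They therefore allow sparsity, degree heterogeneity and any dependence among edges. Up to the factors $p^{\pm\delta}$ and a constant factor in the degree, estimation and certification are equivalent. The covariates enter this criterion only through $p^{k/2}$.

The following lemma bounds $Q_D$ by posterior correlations.

**Lemma 1.** *Let $a_j=\sum_{|S|=j}E[\{E(C_S\mid W)\}^2]$. Then*
$$Q_D(A)\le\sum_{m=1}^D(6/A)^m\Big(\sum_{j=0}^{2m}a_j\Big)^{1/2}.$$

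**Example 1 (Dependent edges).** Let the labels be independent and uniform, and divide the nodes into groups of a fixed size $b\ge2$. A group forms a clique if the product of its labels is $1$, and there are no other edges. Then $a_j\le n^{j/b}$, so $Q_D(A)\le Kn^{1/b}/A$. Conversely, $\theta(c)=\sum_{\text{groups }S}C_Sc_S$ certifies at every level below $(n/b)^{1/b}$. The sample size threshold is therefore $p^{kb/2}$, up to arbitrarily small powers of $p$. For $D<b/2$, Lemma 1 gives $Q_D(A)\le K/A$, so no single certificate degree suffices for all networks.

### 3.2 The block-model and its critical window

**Assumption 2.** *The labels are independent and uniform. Given the labels, the edges are independent, and for a known $\lambda=\lambda_n\in[0,\sqrt n]$,*
$$P(w_{ij}=1\mid C)=\tfrac12\big(1+\lambda C_iC_j/\sqrt n\big).$$

The Kesten–Stigum point is $\lambda=1$. Put $\eta=\max\{\min(|\lambda-1|,1),\,n^{-1/3}\}$ and

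$$
N=\begin{cases}\max\{1,\lambda\sqrt{n/\eta}\},&\lambda\le1,\\ n\eta,&\lambda>1.\end{cases}
$$

**Theorem 3 (The network is worth $N$ labels).** *Under Assumption 2, the following hold.*

*(i) For $n\ge3$ and all $D,A$, we have $Q_D(A)\le KD^{3/2}N\log n/A$, where $K$ is absolute.*

*(ii) Fix $\omega>0$. If $N\ge n^\omega$, then $Q_2(Nn^{-\omega})\to1$ as $n\to\infty$. The certificate is computable in randomized polynomial time.*

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold, $p\to\infty$ and $\log n\asymp\log p$. Fix $\delta\in(0,1]$.*

*(i) If $N\le p^{k/2-\delta}$, then $R_D\to0$ for every fixed $D$. If $\|g\|_\infty<1$, this holds for all $D\le p^{\delta/(2k+2)}$.*

*(ii) If $N\ge p^{k/2+\delta}$, then $R_D\to1$ for some fixed $D$. Given $k$ and $g_k$, a randomized polynomial-time estimator is consistent for $\pm v$.*

This follows from Theorems 1–3 with $A=p^{k/2\mp\delta/2}$. Solving $N=p^{k/2}$ gives the following thresholds, where $0<\alpha<1/3$.

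| Signal strength | Order of $N$ | Threshold for $n$ |
|---|---|---|
| fixed $0<\lambda<1$ | $n^{1/2}$ | $p^{k}$ |
| $\lambda=1-n^{-\alpha}$ | $n^{(1+\alpha)/2}$ | $p^{k/(1+\alpha)}$ |
| $\lambda=1+O(n^{-1/3})$ | $n^{2/3}$ | $p^{3k/4}$ |
| $\lambda=1+n^{-\alpha}$ | $n^{1-\alpha}$ | $p^{k/(2-2\alpha)}$ |
| fixed $\lambda>1$ | $n$ | $p^{k/2}$ |

**Remark 1.** Some restriction on the estimators is necessary. Suppose that $n\min(1,\lambda^2)/p\to\infty$, and maximize
$$\lambda^{-1}n^{-3/2}\sum_{i\ne j}(2w_{ij}-1)g(a^\top X_i)g(a^\top X_j)$$
over a net of the sphere with fixed mesh and $e^{O(p)}$ points. Apply Hoeffding's inequality first to the edges and then to the nodes. Uniformly on the net, the objective is $\{\sum_jg_j^2(a^\top v)^j\}^2+o_p(1)$. Exhaustive search therefore estimates $\pm v$ to any fixed accuracy.

## 4. Connection with Net-NDR

For every edge transformation and ridge parameter, a Net-NDR direction lies in the span of the kernel sections $\mathcal K(X_i,\cdot)$. Write $g_v(x)=g(v^\top x)$.

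**Proposition 1.** *Suppose that Assumption 1 holds and that the labels are independent and uniform.*

*(i) Let $\mathcal K$ have sections in $L^2(\gamma)$ and be fixed or chosen from $X$ alone. For every network law and every estimator $\hat f\in\mathrm{span}\{\mathcal K(X_i,\cdot)\}$,*
$$E\,\mathrm{corr}_\gamma^2(\hat f,g_v)\le\{n(2k/p)^k\}^{1/2}.$$

*(ii) Suppose also that Assumption 2 holds, $p\to\infty$, $\log n\asymp\log p$ and $n\min(1,\lambda^2)\ge p^{k+\delta}$ for a fixed $\delta>0$. Let $\hat f$ be the first unregularized Net-NDR direction, with kernel $(1+x^\top x')^k$ and $s_{ij}=1-2w_{ij}$, centered at its sample mean. Then $\min_\pm\|\hat f\pm h_k(v^\top\cdot)\|_{L^2(\gamma)}\to0$ in probability.*

Thus Net-NDR has exponent $k$ in every row of the table. In the first row, no bounded-degree estimator has a smaller exponent. At the critical point, the sample size can be reduced by a factor $p^{k/4}$, and within this class by no larger power of $p$.

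## Supplementary Materials

### S1. Proof of Theorem 1

We may assume $\varepsilon\le1/4$. Put $r=r_D$ and $\kappa=A\beta^{k/2}/r$, so that $\beta,\kappa\le1$. Fix $W$ and a nonzero $F$. Norms and inner products of functions refer to $L^2(\gamma^{\otimes n})$, with the Frobenius inner product for matrices.

Let $F_S$ be the Hoeffding components of $F$ under $\gamma^{\otimes n}$. They vanish for $|S|>D$. Put $\tilde F=\sum_Sr^{|S|/2}F_S$, and rescale $F$ so that $\|\tilde F\|=1$.

Given $(C,v)$, the density of $X$ is $\sum_SC_Sg_{v,S}$, where $g_{v,S}=\prod_{i\in S}g(v^\top x_i)$. Let $\bar g_{v,S}$ be the projection of $g_{v,S}$ onto polynomials of degree at most $D$. The Hermite expansion gives
$$\langle\bar g_{v,S},\bar g_{v',S}\rangle=\sum_{k|S|\le t\le D}b_t(v^\top v')^t,\qquad b_t\ge0,\quad\sum_tb_t\le1 .$$
For independent uniform $v,v'$, we have $0\le E(v^\top v')^t\le(t/p)^{t/2}$. Hence
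$$
\|E_v\bar g_{v,S}\|^2\le\beta^{k|S|/2},\qquad\|E_v(vv^\top\bar g_{v,S})\|^2\le\beta^{1+k|S|/2}.\tag{S.1}
$$

*The numerator.* We have $E(v^\top Fv\mid C,W)=\sum_S\alpha_SC_S$, where $\alpha_S=\langle F_S,E_v(vv^\top\bar g_{v,S})\rangle$. By (S.1),
$$
\sum_SA^{|S|}\alpha_S^2\le\beta\sum_S\kappa^{|S|}\|\tilde F_S\|^2\le\beta.\tag{S.2}
$$

*The denominator.* Let $E_{c,v}$ denote expectation under $(1+cg_v)\gamma$. For polynomials $f$ on $\mathbb R^p$ of degree at most $D$, define
$$U_{c,v}f=E_\gamma f+\sqrt r\,(f-E_\gamma f)+cE_\gamma(fg_v).$$
Conditioning on the component of $x$ orthogonal to $v$ gives $E_{c,v}f^2\ge rE_\gamma f^2$. Applying this to $f-E_{c,v}f$ gives $\mathrm{Var}_{c,v}f\ge r\,\mathrm{Var}_\gamma f$. Therefore
$$E_\gamma(U_{c,v}f)^2=(E_{c,v}f)^2+r\,\mathrm{Var}_\gamma f\le E_{c,v}f^2 .$$

A tensor product of Hilbert space contractions is a contraction. Thus $U=\bigotimes_iU_{C_i,v}$ satisfies
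$$E(\|F\|_{\rm F}^2\mid C,W,v)\ge\|UF\|^2\ge\langle\tilde F,UF\rangle^2 .$$
Since $E_\gamma g_v=0$, expanding the tensor product gives
$$UF=\sum_SC_Sr^{-|S|/2}\int\tilde F\,\bar g_{v,S}\prod_{i\in S}\gamma(dx_i).$$

Write $E_v\langle\tilde F,UF\rangle=\sum_S\alpha'_SC_S$, so that $\alpha'_\emptyset=1$. Jensen's inequality gives $E(\|F\|_{\rm F}^2\mid C,W)\ge(\sum_S\alpha'_SC_S)^2$. Only the components $\tilde F_{S'}$ with $S'\supseteq S$ contribute to the integral indexed by $S$. By Cauchy–Schwarz and (S.1),
$$
\sum_{S\ne\emptyset}A^{|S|}\alpha_S'^2\le\sum_{S\neq\emptyset}\kappa^{|S|}\sum_{S'\supseteq S}\|\tilde F_{S'}\|^2\le(1+\kappa)^D-1.\tag{S.3}
$$

*The certificate.* Let $\alpha$ and $\alpha'$ be the two polynomials with their constant terms removed. They have degree at most $D$, and (S.2)–(S.3) give $\|\alpha\|_A^2+\|\alpha'\|_A^2\le\varepsilon^4$. Let $\mathcal E$ be the event $\alpha(C)^2+\alpha'(C)^2>\varepsilon^2$. Outside $\mathcal E$,
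$$\rho(F)\le(\varepsilon^2+\varepsilon)^2/(1-\varepsilon)^2\le\varepsilon .$$

For a uniform angle $\varphi$, put $\theta=\alpha\cos\varphi+\alpha'\sin\varphi$. Then $\|\theta\|_A\le\varepsilon^2$. On $\mathcal E$, we have $|\theta(C)|>\varepsilon^2$ with probability at least $P(|\cos\varphi|\ge\varepsilon)\ge1-\varepsilon$. For each $W$, fix an angle that does at least as well as the average. This yields $P(\mathcal E)\le Q_D(A)+\varepsilon$, and hence $E\rho(F)\le Q_D(A)+2\varepsilon$.

For $A=p^{k/2-\delta}$ and either stated range of $D$, both $\beta$ and $D\kappa=D(D+2)^{k/2}p^{-\delta}/r_D$ tend to zero. ∎

### S2. Proof of Theorem 2

Fix $(C,W)$ such that $\theta$ certifies $C$. All constants and convergence rates below depend only on $(g,D,\delta)$. For a multilinear polynomial $f$ without constant term, put
$$V(f)=\sum_m\{f^{(m)}(C)\}^2,\qquad\Delta(f)=\sum_m\sum_{S\ne\emptyset}A^{|S|}\{\partial_Sf^{(m)}(C)\}^2 .$$

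*Step 1 controls the derivatives.* The value $\psi(C)$ is centered normal with variance
$$\sigma^2=\sum_m\sum_{|S|<m}A^{|S|}\{\partial_S\theta^{(m)}(C)\}^2 .$$
The omitted terms with $|S|=m$ sum to $\|\theta\|_A^2$, and certification gives $\|\theta\|_A^2<\theta(C)^2\le D\sigma^2$. A set of size at most $D$ has at most $2^D$ subsets, so independence of the $\xi_{m,S}$ gives
$$E\Delta(\psi)\le2^D(\sigma^2+\|\theta\|_A^2)\le K\sigma^2 .$$
Since $V(\psi)\ge\psi(C)^2/D$, we obtain $\Delta(\psi)/V(\psi)=O_p(1)$.

*Step 2 preserves the values.* For a block $B$, the variables $y_i=2LC_i\mathbb I(i\in B)$ are independent, with mean $C_i$ and variance $2L-1$. Every multilinear $f$ therefore satisfies
$$Ef(y)=f(C),\qquad Ef(y)^2=\sum_S(2L-1)^{|S|}\{\partial_Sf(C)\}^2 .$$
Apply this to $\psi^{(m)}$ and its derivatives, using $A\ge1$. Given $\psi$, we obtain
$$E\Delta(\psi_B)\le K\Delta(\psi),\qquad EV(\psi_B-\psi)\le K\Delta(\psi)/A .$$

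Since $\rho(F)$ is scale-free, we may normalize $V(\psi)=1$ in the analysis. With probability tending to one, all blocks then satisfy
$$\Delta(\psi_B)\le\log p,\qquad V(\psi_B-\psi)\le1/100.\tag{S.4}$$
From now on, fix such a randomization and condition on $v$.

*Moments of $\Psi_\ell$.* Write $T_i=C_iv^{\otimes k}+E_i$. The $E_i$ are independent and centered. Their covariance operators are at most $2g_k^{-2}$ times the identity, because the density of $X_i$ is at most $2$.

Expand $\mathbf T_{B,m}=\sum_{I\subseteq\{1,\dots,m\}}\mathbf T^I_{B,m}$, where the tensor factors in $I$ are noise terms $E_i$ and the others are $v^{\otimes k}$. In $\mathbf T^I_{B,m}$, an ordered tuple of noise terms with node set $S$ has coefficient $\{(m-|I|)!/m!\}\,\partial_S\psi_B^{(m)}(C)$. Terms with different node sets are uncorrelated, and each set occurs $|I|!$ times. By (S.4), the second-moment operator of $\mathbf T^I_{B,m}$ is therefore at most
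$$K(\log p)A^{-|I|}P_I .$$
Here $P_I$ is the identity on the tensor factors in $I$ and the projection onto $v^{\otimes k}$ on the others.

Let $\omega_I(a)=\|a\|^2$ if $1\in I$, and $\omega_I(a)=(a^\top v)^2$ otherwise. For independent random vectors, the mean squared inner product is the trace of the product of their second-moment matrices. Hence, for distinct blocks $B,B'$,
$$
E\{a^\top\mathbf T^I_{B,m}(\mathbf T^J_{B',m})^\top b\}^2\le K(\log p)^2A^{-|I|-|J|}\,p^{k|I\cap J|-\mathbb I(1\in I\cap J)}\,\omega_I(a)\omega_J(b).
$$
Moreover,
$$A^{-|I|-|J|}p^{k|I\cap J|}=p^{-\delta(|I|+|J|)-k|I\triangle J|/2}.$$
Thus every term with $I\cup J\ne\emptyset$ gains a factor $p^{-\delta}$. Since $k\ge2$, it gains a further factor $p^{-1}$ whenever $1\in I\cup J$.

The mean of $\Psi_\ell$ is $t_\ell vv^\top$, where $t_\ell=\sum_m\psi^{(m)}_{B_{2\ell-1}}(C)\psi^{(m)}_{B_{2\ell}}(C)\ge1/2$ by (S.4). The matrices $Z_\ell=\Psi_\ell/t_\ell-vv^\top$ are therefore independent and centered, and
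$$
E(a^\top Z_\ell b)^2\le\tau\{\|a\|^2\|b\|^2/p+(a^\top v)^2(b^\top v)^2\},\qquad\tau=Kp^{-\delta}\log^2p.\tag{S.5}
$$

*The product.* Let $\Pi_\ell=\prod_{j\le\ell}(vv^\top+Z_j)$, $x_\ell=E\|\Pi_\ell\|_{\rm F}^2$ and $z_\ell=E\|\Pi_\ell v\|^2$. Then $x_0=p$ and $z_0=1$. Applying (S.5) to the rows of $\Pi_{\ell-1}$ gives
$$x_\ell\le(1+\tau)z_{\ell-1}+\tau x_{\ell-1},\qquad z_\ell\le(1+\tau)z_{\ell-1}+\tau x_{\ell-1}/p .$$
By induction, $z_\ell\le1+K\tau$ and $x_\ell\le1+K\tau+p\tau^\ell$ for $\ell\le L$. As $L\delta>1$, we get $x_L\le1+o(1)$, uniformly in $v$.

Finally, $E\Pi_L=vv^\top$, and $F$ is a multiple of $\Pi_L$ by a factor that does not depend on $(v,X)$. Hence $\rho(F)\ge1-o(1)$. The bound on $R_{2kDL}$ follows by fixing, for each $W$, a randomization at least as good as the average. ∎

### S3. Proof of Lemma 1

The zero polynomial never certifies, so normalize $\|\theta\|_A=1$ for each $W$. On $\{-1,1\}^n$, the function $(\theta^{(m)})^2$ is a multilinear polynomial of degree at most $2m$. Its coefficient vector has Euclidean norm $\|\theta^{(m)}\|_4^2$, computed under the uniform measure.

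Bonami's inequality $\|f\|_4\le3^{\deg f/2}\|f\|_2$ (O'Donnell, 2014) bounds this norm by $(3/A)^m$. Cauchy–Schwarz and Jensen's inequality now give
$$E\{\theta^{(m)}(C)\}^2\le(3/A)^m\Big(\sum_{j\le2m}a_j\Big)^{1/2}.$$
The result follows from $\theta(C)^2\le\sum_m2^m\{\theta^{(m)}(C)\}^2$ and Markov's inequality. ∎

### S4. Proof of Theorem 3(i)

Put $q=\lambda^2/n$ and $Y_{ij}=2w_{ij}-1$. Symmetry under $C\mapsto-C$ gives $a_j=0$ for odd $j$. It suffices to prove
$$a_{2s}\le(Ks^3N^2\log^2n)^s\qquad(s\ge1).\tag{S.6}$$
Indeed, Lemma 1 then bounds $Q_D(A)$ by a geometric series with first term and ratio $KD^{3/2}N\log n/A$. The claim is trivial when that ratio exceeds $1/2$.

For $\lambda^2>2$, (S.6) follows from $a_{2s}\le n^{2s}$. Assume $\lambda^2\le2$.

*Comparison with percolation.* We include the information percolation argument in the form needed here. One edge at a time, replace $Y_{ij}$ by an observation that reveals $C_iC_j$ with probability $q$ and is blank otherwise.

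Given all other observations, let $\mu$ be the mean of $C_iC_j$ and let $\nu$ be its covariance with $C_S$. Observing the binary variable $Y_{ij}$ increases the mean square of the posterior mean of $C_S$ by $q\nu^2/(1-q\mu^2)$. Its replacement increases it by $q\nu^2/(1-\mu^2)$, which is at least as large. Both increments vanish if $\mu^2=1$.

After all replacements, the revealed edges form the random graph $G(n,q)$. The squared posterior mean of $C_S$ is $1$ if $S$ meets each component in an even number of nodes, and $0$ otherwise. Such a set is a disjoint union of connected pairs. Hence
$$a_{2s}\le EM^s,$$
where $M$ is the number of pairs of distinct nodes lying in a common component.

*Component sizes.* Put $\bar\eta=\max(|\lambda^2-1|,n^{-1/3})\asymp\eta$. If $|\lambda^2-1|<n^{-1/3}$, raise $\lambda^2$ to $1+n^{-1/3}$. This increases $M$ stochastically and changes $N$ by a bounded factor. We may thus assume $\lambda^2=1\pm\bar\eta$.

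Let $\mathcal S$ be the size of the component of a fixed node. We claim that
$$P(\mathcal S>t)\le e^{-t/(KN)}\ \text{ for integers }t\ge KN,\qquad EM\le KN^2\log n.\tag{S.7}$$
The standard exploration process (Alon and Spencer, 2016) gives
$$P(\mathcal S>t)\le P\{\mathrm{Bin}(n-1,1-(1-q)^t)\ge t\}.$$
If this binomial has mean at most $(1-\bar\eta)t$, Chernoff's inequality bounds the probability by $e^{-\bar\eta^2t/2}$. Also $\bar\eta^{-2}\le KN$. This follows from $n\bar\eta^3\ge1$ when $\lambda^2\ge1/2$, and from $N\ge1$ otherwise.

If $\lambda^2=1-\bar\eta$, the condition on the mean always holds. Counting paths gives $EM\le n\sum_{\ell\ge1}\lambda^{2\ell}\le KN^2$. This proves (S.7) in this case.

If $\lambda^2=1+\bar\eta$, we use
$$1-(1-x)^t\le xt\{1-x(t-1)/6\}\qquad(0\le x\le1,\ xt\le2),\tag{S.8}$$
which follows by summing $(1-x)^j\le1-xj/3$ over $j<t$. For $14n\bar\eta\le t\le n$, it bounds the binomial mean by $t\{1+\bar\eta-t/(7n)\}\le(1-\bar\eta)t$. This proves the tail bound, which is trivial for $t>n$.

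To bound $EM$, dominate $\mathcal S$ by the size of a branching process with $\mathrm{Bin}(n,q)$ offspring. Mark its individuals independently with probability $1/t$, and let $x$ be the probability that some individual is marked. Then $1-x=(1-1/t)(1-qx)^n$, and (S.8) gives
$$x\le1/t+(1+\bar\eta)x-x^2/12 .$$
Since $x\ge(1-e^{-1})P(\mathcal S\ge t)$, we obtain $P(\mathcal S\ge t)\le K(\bar\eta+t^{-1/2})$. Sum this up to $KN\log n$ and use the tail bound beyond that point. The result is
$$EM\le nE\mathcal S\le Kn(\bar\eta N+\sqrt N)\log n\le KN^2\log n .$$

*Higher moments.* Let $M_t$ count the connected pairs in components of size at most $t$. Fix at most $s-1$ pairs and expose the components of their endpoints. This determines whether all these pairs are counted. If they are, the exposed components contain at most $st^2$ pairs. The rest of the graph is distributed as $G(n',q)$ with $n'\le n$, and contributes at most $EM$ pairs on average. Induction gives $EM_t^s\le(st^2+EM)^s$. Therefore
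$$EM^s\le(st^2+EM)^s+n^{2s+1}P(\mathcal S>t).$$
Taking $t=\lceil3KsN\log n\rceil$ and using (S.7) proves (S.6). ∎

### S5. Proof of Theorem 3(ii)

We use the following case of Theorem 2.12 of Bloemendal et al. (2014). Let $H_0$ be a real symmetric $n\times n$ matrix whose entries on and above the diagonal are independent, centered, of variance $1/n$ and bounded by $K/\sqrt n$. Let $m_{\rm sc}$ be the Stieltjes transform of the semicircle law. For fixed $c,c'>0$ and large $n$, with probability at least $1-n^{-c'}$,
$$
|a^\top(H_0-z)^{-1}b-m_{\rm sc}(z)a^\top b|\le n^c\Big\{\sqrt{\frac{\mathrm{Im}\,m_{\rm sc}(z)}{n\,\mathrm{Im}\,z}}+\frac1{n\,\mathrm{Im}\,z}\Big\}.\tag{S.9}
$$
This is uniform in deterministic unit vectors $a,b$ and in bounded $z$ with $\mathrm{Im}\,z\ge n^{-3/4}$.

We may assume $\omega<1$. If $\lambda>3/2$, reduce it to $3/2$ by flipping the $Y_{ij}$ independently, which changes $N$ by a bounded factor. Fill the diagonal of $Y$ with independent signs of mean $\sqrt q$. Given $C$,
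$$H:=Y/\sqrt{n-\lambda^2}=H_0+\vartheta uu^\top,\qquad u=C/\sqrt n,\quad\vartheta=\lambda\{1+O(1/n)\},$$
where $H_0$ satisfies the conditions above.

Put $\omega'=\omega/3$ and
$$x=\max(|\vartheta-1|,n^{\omega'-1/3}),\quad y=n^{\omega'}(nx)^{-1/2},\quad\zeta=1+x+\mathrm iy,\quad z=\zeta+1/\zeta .$$
Then $y\le x\le1$, $m_{\rm sc}(z)=-1/\zeta$, $\mathrm{Im}\,m_{\rm sc}(z)\asymp y$, and $\mathrm{Im}\,z\asymp xy\ge n^{-2/3}$. The expression in braces in (S.9) is $O(n^{-\omega'}y)$.

Let $G_0=(H_0-z)^{-1}$ and $G=(H-z)^{-1}$. Let $u_1$ and $u_2$ be the restrictions of $u$ to $i\le n/2$ and $i>n/2$. With probability tending to one,
$$|a^\top G_0b+a^\top b/\zeta|\le n^{-\omega'/2}y$$
for all $a,b$ among $u,u_1,u_2$ and the coordinate vectors. We work on this event.

The resolvent identity reads
$$G=G_0-\frac{\vartheta G_0uu^\top G_0}{1+\vartheta u^\top G_0u}.$$
As $|\zeta-\vartheta|\ge y$, its denominator is $\{1+o(1)\}(\zeta-\vartheta)/\zeta$. Put $\chi=-\vartheta/\{\zeta(\zeta-\vartheta)\}$. Then $|\chi|\ge\lambda/K$, and $y\le K\lambda$. The last inequality is immediate for $\lambda\ge1/2$ and follows from $N\ge n^\omega$ otherwise. Hence
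$$u_1^\top Gu_2=\chi\{1/4+o(1)\}.$$

For $a=u$ or a coordinate vector, the Ward identity gives $\|G_0a\|^2=\mathrm{Im}(a^\top G_0a)/\mathrm{Im}\,z\le K/x$. Consequently,
$$\|G\|_{\rm F}\le K\sqrt{n/x}+K/(xy)\le K\sqrt{n/x}.$$

Now take
$$\theta(c)=\sum_{i\le n/2<j}\mathrm{Re}(G_{ij}/\chi)\,c_ic_j .$$
Then $\theta(C)=n\{1/4+o(1)\}$ and $\|\theta\|_A\le KA\sqrt{n/x}/|\chi|$. Thus $\theta$ certifies $C$ at every level below a constant multiple of $A_*=\lambda\sqrt{nx}/|\zeta-\vartheta|$. There are three cases.

- If $x=\vartheta-1$, then $|\zeta-\vartheta|=y$, so $A_*\asymp Nn^{-\omega'}$.
- If $x=1-\vartheta$, then $|\zeta-\vartheta|\le3x$, so $A_*\ge N/K$.
- If $x=n^{\omega'-1/3}$, then $|\zeta-\vartheta|\le3x$, so $A_*\ge n^{2/3-\omega'/2}/K$, while $N\le Kn^{2/3+\omega'}$.

In each case $A_*\ge Nn^{-\omega/2}/K$, which suffices. For the statement about $Q_2$, fix the randomization for each $W$ as before. ∎

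### S6. Proof of Proposition 1

(i) Given $v$, the $X_i$ are independent with law $\gamma$, so $X$ is independent of $v$. Let $P$ be the projection in $L^2(\gamma)$ onto the span of the centered kernel sections. It has rank at most $n$ and is independent of $v$. Thus
$$
E_v\|Pg_v\|^2=\mathrm{Tr}\{P\,E_v(g_v\otimes g_v)\}\le\sqrt n\,\{E\langle g_v,g_{v'}\rangle^2\}^{1/2}\le\sqrt n\,\|g\|^2(2k/p)^{k/2},
$$
where we used $|\langle g_v,g_{v'}\rangle|\le\|g\|^2|v^\top v'|^k$. The squared correlation is at most $\|Pg_v\|^2/\|g\|^2$.

(ii) By (2.4) of WZZ, $\hat f$ maximizes $-\sum_{i<j}Y_{ij}\{f(X_i)-f(X_j)\}^2$ over polynomials of degree at most $k$ with sample variance one.

Let $\Phi$ be the vector of the $d\le Kp^k$ orthonormal Hermite polynomials of degree at most $k$. Gaussian hypercontractivity gives $(E\|\Phi\|^{2t})^{1/t}\le(2t-1)^kd$. Taking $t=\lceil4\log n\rceil$ gives $P(\|\Phi\|^2>\Gamma)\le n^{-4}$, where $\Gamma=Kd\log^kn$. Truncation at this level changes $E\Phi\Phi^\top=I$ by $o(1)$. The matrix Chernoff inequality (Tropp, 2012) therefore shows that, with probability tending to one,
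$$\max_i\|\Phi(X_i)\|^2\le\Gamma,\qquad\sum_i\Phi(X_i)\Phi(X_i)^\top\succeq(n/2)I.\tag{S.10}$$

Let $\Pi_1$ project $\mathbb R^n$ onto the evaluation vectors of these polynomials, and let $\Pi=\Pi_1-\mathbf1\mathbf1^\top/n$. Under (S.10), the diagonal entries of $\Pi$ are at most $2\Gamma/n$. Put $f^*_i=g_kh_k(v^\top X_i)$. Given $v$, the vectors $\Phi(X_i)(C_i-f^*_i)$ are independent and centered, with second moment $O(d)$. Hence $\|\Pi_1C-f^*\|^2=O_p(d)$. It follows that
$$\|\Pi C-f^*\|=o_p(\sqrt n),\qquad\|f^*\|^2/n=g_k^2+o_p(1).$$

For a unit vector $a$ in the range of $\Pi$,
$$
-\sum_{i<j}Y_{ij}(a_i-a_j)^2=\sqrt q\Big\{(C^\top a)^2-\sum_jC_j\sum_iC_ia_i^2\Big\}-a^\top\Xi a,
$$
where $\Xi=\sum_{i<j}(Y_{ij}-\sqrt q\,C_iC_j)b_{ij}b_{ij}^\top$ and $b_{ij}=\Pi(e_i-e_j)$.

Given $(C,X)$, the summands of $\Xi$ are independent and centered. Since $\|b_{ij}\|^2\le8\Gamma/n$ and $\sum_{i<j}b_{ij}b_{ij}^\top=n\Pi$, their norms are at most $16\Gamma/n$ and their matrix variance is at most $8\Gamma$. The matrix Bernstein inequality (Tropp, 2012) gives
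$$\|\Xi\|_{\rm OP}=O_p(\sqrt{\Gamma\log n})=o_p(\lambda\sqrt n).$$

After division by $\lambda\sqrt n$, the objective is therefore $(a^\top\Pi C)^2/n+o_p(1)$, uniformly in $a$. Its maximizer is $\pm f^*/\|f^*\|+o_p(1)$. This proves the asserted convergence in the empirical norm, and (S.10) transfers it to $L^2(\gamma)$. ∎

## References

Abbe, E. and E. Boix (2018). An information-percolation bound for spin synchronization on general graphs. arXiv:1806.03227.

Alon, N. and J. H. Spencer (2016). *The Probabilistic Method* (4th ed.). Wiley.

Bloemendal, A., L. Erdős, A. Knowles, H.-T. Yau, and J. Yin (2014). Isotropic local laws for sample covariance and generalized Wigner matrices. *Electronic Journal of Probability* 19. arXiv:1308.5729.

Damian, A., J. D. Lee, and J. Bruna (2025). The generative leap: Sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500.

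Damian, A., L. Pillaud-Vivien, J. D. Lee, and J. Bruna (2024). Computational-statistical gaps in Gaussian single-index models. In *Conference on Learning Theory*.

Duranthon, O. and L. Zdeborová (2023). Neural-prior stochastic block model. arXiv:2303.09995.

Gong, S., D. Huang, and Z. Li (2026). Fundamental limits of community detection in contextual multi-layer stochastic block models. arXiv:2602.08173.

Kamath, P., O. Montasser, and N. Srebro (2020). Approximate is good enough: Probabilistic variants of dimensional and margin complexity. In *Conference on Learning Theory*.

Kane, D. M. (2011). A small PRG for polynomial threshold functions of Gaussians. In *Foundations of Computer Science*.

Knowles, A. and J. Yin (2013). The isotropic semicircle law and deformation of Wigner matrices. *Communications on Pure and Applied Mathematics* 66(11), 1663–1749.

Lu, C. and S. Sen (2020). Contextual stochastic block model: Sharp thresholds and contiguity. arXiv:2011.09841.

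O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Polyanskiy, Y. and Y. Wu (2018). Application of information-percolation method to reconstruction problems on graphs. arXiv:1806.04195.

Schramm, T. and A. S. Wein (2022). Computational barriers to estimation from low-degree polynomials. *The Annals of Statistics* 50(3), 1833–1858.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12(4), 389–434.

Wang, Z., S. Zheng, and J. Zhao (in press). Nonlinear analysis of nodal covariates in networks: Dimension reduction and clustering. *Statistica Sinica*. doi:10.5705/ss.202025.0362.

Zhao, J., X. Liu, H. Wang, and C. Leng (2022). Dimension reduction for covariates in network data. *Biometrika* 109(1), 85–102.
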